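# A Sharp Threshold for Learning from Chain-of-Thought with Propagating and Offline Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

A chain-of-thought (CoT) trace can be corrupted in two ways: the teacher can slip and continue from the wrong token, or the finished trace can be recorded through a noisy channel. If the expected number $\lambda$ of slips per trace is bounded, neither corruption alone makes the sample complexity grow with the trace length $T$. We show that together they do, beyond a sharp threshold.

We consider finite classes of deterministic autoregressive models with at most $N$ distinct clean behaviors. Slips occur independently with probability $\beta=\lambda/T$, and the token channel is fixed, known, invertible and entrywise positive. The target error $\epsilon$ and failure probability $\delta$ are sufficiently small. For fixed $\lambda<\log 2$ and large $T$, the minimax sample complexity is $\Theta\big(\log(N/\delta)/(\epsilon(\log2-\lambda))\big)$. When $\lambda$ exceeds $\log 2$ by any fixed margin and $\beta$ is small, it is $\exp(\Theta(\beta^{2/3}T))\log(N/\delta)/\epsilon$. Thus an average of $0.7$ slips per trace already costs a factor $\exp(\Theta(T^{1/3}))$. The threshold is the same for classes with only $N$ models. For these classes and fixed $\lambda>\log2$, the cost is superpolynomial but at most quasipolynomial in $T$.

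## 1 Introduction

Anonymous (2027) determined the minimax sample complexity of learning a finite class from CoT traces that are corrupted after generation. For a known token channel $M$, the rate is
$$\Theta\left(\frac{\log(N/\delta)}{\epsilon(1-\rho_M^T)}\right),$$
where $\rho_M$ is the largest Bhattacharyya overlap between two rows of $M$. Long traces carry no penalty.

That result assumes that no error is ever fed back into the teacher. Errors that are fed back, which we call *slips*, are known to cost a factor $e^{\Theta(\beta T)}$ when they occur at rate $\beta$ and the trace is observed exactly (Sriraman et al., 2026). This factor is constant if a trace contains a bounded number of slips on average. It is natural to expect the two guarantees to combine, which leads to the question:

*How many slips per trace can the horizon-free guarantee for offline corruption tolerate?*

The answer is $\log 2\approx0.693$. Offline noise conceals whether a slip has occurred, so the learner cannot tell which traces show the teacher's clean behavior. While most traces are free of slips, a majority argument still works. Beyond that point, the teacher's behavior after a slip can cancel almost all evidence about its clean output.

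**Contributions.** All results assume a fixed channel that is invertible and has positive entries, and sufficiently small $\epsilon$ and $\delta$. Write $\lambda=\beta T$.

- For fixed $\lambda<\log2$ and large $T$, the minimax rate is $\Theta\big(\frac{\log(N/\delta)}{\epsilon(\log 2-\lambda)}\big)$. We compute the limiting separation exactly. It does not depend on the channel (Theorem 4.1).
- For $\lambda$ above $\log 2$ by a fixed margin and small $\beta$, the rate is $\exp(\Theta(\beta^{2/3}T))\frac{\log(N/\delta)}{\epsilon}$. As in Anonymous (2027), $N$ counts clean behaviors. Offline noise therefore raises the exponent of the cost of slips from $\beta T$ to $\beta^{2/3}T$ (Theorems 5.1 and 5.2).
- If $N$ counts models, so that each candidate also specifies its behavior after a slip, the threshold does not move. For fixed $\lambda>\log2$, the horizon factor lies between $T^{\Omega(\log\log T/\log\log\log T)}$ and $T^{O(\log T/\log\log T)}$. The lower bound holds already for two models (Theorem 5.3). We do not close this gap.

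## 2 Related Work

**Statistical theories of CoT supervision.** Joshi et al. (2025) introduced a PAC model for deterministic autoregressive generators. With clean traces, its sample complexity is independent of $T$ (Hanneke et al., 2026; Li, 2026). We use the finite-class model, token-level risk and minimax criterion of Anonymous (2027). That paper treats offline corruption and discusses propagating corruption as an alternative model.

**Noisy reasoning traces.** Havrilla & Iyer (2024) compare static and dynamic corruption empirically. The closest theoretical work is that of Sriraman et al. (2026), who prove upper and lower bounds of order $(1-\beta)^{-\Theta(T)}$ for offline imitation of a noisy expert whose actions are observed exactly. We know of no earlier sample complexity bounds for the combination of the two corruptions.

**Population recovery.** Population recovery (Dvir et al., 2012) asks for the probability of a given string from noisy samples. With bit flips, length $T$ and accuracy $\xi$, it needs $\exp(\Theta(T^{1/3}\log^{2/3}(1/\xi)))$ samples in the relevant range (Polyanskiy et al., 2017; De et al., 2017). Our exponent is this expression at $\xi=e^{-\lambda}$. Theorem 5.1 adapts their upper bound, which rests on an estimate of Borwein & Erdélyi (1997).

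Their lower bounds choose the latent distribution freely. A teacher cannot do so: it has no freedom before its first slip, and it does not control when slips occur. A single deterministic teacher also puts almost all its mass on polynomially many strings when $\lambda$ is fixed. For distributions of polynomial support, recovery needs only polynomially many samples (De et al., 2016). Our lower bounds overcome both restrictions, down to the exact threshold.

**Tools.** We use the robust tests of Le Cam (1973) and Birgé (1983), a polynomial bound of Ehlich & Zeller (1964), and a variant of the dual polynomial of Špalek (2008). The proof of Theorem 5.3 also uses a soft-covering argument in the style of Wyner (1975), and the removal of far strings from Lovett & Zhang (2015) and De et al. (2016).

## 3 Problem Setting

**Notation.** The vocabulary $\Sigma$ is finite, with $|\Sigma|\ge2$. Logarithms are natural. We write $\mathrm{BC}(P,Q)=\sum_z\sqrt{P(z)Q(z)}$, $\mathrm{TV}$ for total variation distance, and $\gamma_\alpha=1-2\sqrt{\alpha(1-\alpha)}$. For $u,v\in\Sigma^T$, $d_{\rm tok}(u,v)$ is the fraction of positions where they differ.

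**Deterministic autoregressive models.** A *rule* is a map $\varphi:\Sigma^{<T}\to\Sigma$. Its clean rollout $R_\varphi\in\Sigma^T$ is obtained by iterating it from the empty string. A *model* $\pi$ assigns a rule $\pi(x,\cdot)$ to each prompt $x$, with clean rollout $R_\pi(x)$. For a finite class $\Pi$, let $\Pi_{1:T}=\{R_\pi:\pi\in\Pi\}$ be its set of clean behaviors.

**Assumption 3.1 (Realizability).** *The teacher $\pi^\star$ belongs to $\Pi$. We write $R^\star=R_{\pi^\star}$.*

**Propagating and offline corruption.** Fix $\beta\in[0,1/3]$ and row-stochastic matrices $C$ and $M$ on $\Sigma$, where $C$ has zero diagonal. At step $t$, the rule proposes $c=\varphi(Y_{<t})$. With probability $1-\beta$, the latent token is $Y_t=c$. Otherwise a slip occurs and $Y_t\sim C(c,\cdot)$. Once $Y$ is complete, the observed tokens $Z_t\sim M(Y_t,\cdot)$ are drawn independently. Let $P_\varphi$ be the law of $Z$, and let $\lambda=\beta T$.

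The learner knows $\Pi,\beta,C,M$. It observes $n$ independent pairs $(x,Z)$ with $x\sim\rho$ and $Z\sim P_{\pi^\star(x,\cdot)}$, where $\rho$ is unknown. Taking $\beta=0$ gives purely offline corruption, and taking $M=I$ gives purely propagating corruption.

**Assumption 3.2 (Regular channel).** *$M$ is invertible and has positive entries.*

An example is the symmetric channel with any error probability in $(0,1/2)$. Put $\kappa=1/\|M^{-1}\|_{\infty\to\infty}\in(0,1]$.

**Minimax PAC criterion and sample complexity.** A predictor $g$ has risk $\mathbb E_{x\sim\rho}\,d_{\rm tok}(g(x),R^\star(x))$. The sample complexity of $\Pi$ is the least $n$ for which some learner has risk at most $\epsilon$ with probability at least $1-\delta$, for every $\rho$ and $\pi^\star$. Randomized and improper learners are allowed. We study two worst cases:

- $n^\star_{\rm roll}$ is the supremum over finite classes with $|\Pi_{1:T}|\le N$. This is the convention of Anonymous (2027).
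- $n^\star_{\rm mod}$ is the supremum over classes with $|\Pi|\le N$.

They coincide when $\beta=0$.

**Separation.** For $u\in\Sigma^T$, define $\mathcal P^{\rm mod}_u=\{P_\varphi:R_\varphi=u\}$, and let $\mathcal P_u^{\rm roll}$ be its convex hull. For $\bullet\in\{{\rm roll},{\rm mod}\}$, set
$$\Gamma_\bullet=\min_{u\ne v}\ \min_{P\in\mathcal P^\bullet_u,\ Q\in\mathcal P^\bullet_v}\frac{1-\mathrm{BC}(P,Q)}{d_{\rm tok}(u,v)}.$$
Then $\Gamma_{\rm roll}\le\Gamma_{\rm mod}\le1$. Standard arguments reduce sample complexity to separation.

**Proposition 3.3 (Reduction to separation).** *Let $M$ be any channel, $N\ge2$, $\delta\le1/32$ and $\bullet\in\{{\rm roll},{\rm mod}\}$.*

*(i) $n^\star_\bullet\le\lceil 8\log(2N/\delta)/(\epsilon\Gamma_\bullet)\rceil$.*

*(ii) Let $P_0\in\mathcal P^\bullet_u$ and $P_1\in\mathcal P^\bullet_v$. Put $d=d_{\rm tok}(u,v)$ and $h=1-\mathrm{BC}(P_0,P_1)$. If $0<\epsilon\le d/32$, then, for a universal $c>0$,*
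$$n^\star_\bullet\ge c\,\frac dh\cdot\frac{\log(N/\delta)}{\epsilon}.$$

## 4 Warm-Up: Learning below the Threshold

Consider each corruption alone. If $\beta=0$, both separations equal $1-\rho_M^T$ (Anonymous, 2027). If $M=I$, let $t$ be the first position where $u$ and $v$ differ. The event $Z_{1:t}=u_{1:t}$ has probability $(1-\beta)^t$ under $\mathcal P_u^{\rm roll}$ and at most $(1-\beta)^{t-1}\beta$ under $\mathcal P_v^{\rm roll}$. Hence $\Gamma_{\rm roll}\ge\frac12(1-\beta)^T\gamma_\beta$. In both cases, the separation stays bounded away from zero as $T\to\infty$ with $\lambda$ fixed.

The same is true of the combination when $\lambda<\log2$.

**Theorem 4.1 (Minimax rate below the threshold).** *Under Assumptions 3.1 and 3.2, fix $\lambda\in(0,\log2)$. Put $\beta=\lambda/T$ and $\Delta=\log2-\lambda$. Then*
$$\lim_{T\to\infty}\Gamma_{\rm roll}=\lim_{T\to\infty}\Gamma_{\rm mod}=G(\lambda):=\inf_{0\le\tau<1}\frac{\gamma_{1-e^{-\lambda\tau}}}{1-\tau}=\Theta(\Delta).$$
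*For $T\ge T_0(\lambda,M)$, $N\ge2$, $\epsilon\le\Delta/32$ and $\delta\le1/32$, both $n^\star_{\rm roll}$ and $n^\star_{\rm mod}$ are*
$$\Theta\left(\frac{\log(N/\delta)}{\epsilon\Delta}\right).$$
*The implied constants are universal.*

**Remark 4.2 (Slips act as Huber contamination).** The quantity $\gamma_\alpha$ is the separation of a final answer under Huber contamination at level $\alpha$. The quantity $1-e^{-\lambda\tau}$ is the limiting probability of a slip in the first $\tau T$ steps. In the worst case, concealed slips therefore act as adversarial contamination of the entire remainder of the trace.

## 5 Learning above the Threshold

Huber contamination at level $1/2$ makes learning impossible. Slips are concealed only imperfectly, so learning remains possible above the threshold. This section determines its cost.

### 5.1 Estimator and upper bound

The estimator of Proposition 3.3 is a tournament. It compares two candidates using the likelihood ratio of the least distinguishable pair of observation laws compatible with them.

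**Theorem 5.1 (PAC upper bound).** *Under Assumptions 3.1 and 3.2, if $\lambda\ge\log2$, then*
$$\Gamma_{\rm roll}\ge\tfrac12\exp\left(-27\kappa^{-2}\beta^{2/3}T\right).$$
*Consequently, for $N\ge2$ and $\delta\le1/32$,*
$$n^\star_{\rm roll}\le\left\lceil16\,e^{27\kappa^{-2}\beta^{2/3}T}\,\frac{\log(2N/\delta)}{\epsilon}\right\rceil.$$

### 5.2 Matching minimax rates

**Theorem 5.2 (Minimax rate above the threshold).** *Under Assumptions 3.1 and 3.2, fix $\eta\in(0,1/2]$. There are $c_1,c_2,\beta_0>0$, depending only on $\eta$ and $M$, with the following property. If*
$$\frac{\log2+\eta}{T}\le\beta\le\beta_0,\qquad N\ge2,\qquad\epsilon\le\frac{\eta}{128},\qquad\delta\le\frac1{32},\tag{1}$$
*then, for every slip kernel $C$,*
$$e^{c_1\beta^{2/3}T}\,\frac{\log(N/\delta)}{\epsilon}\le n^\star_{\rm roll}\le e^{c_2\beta^{2/3}T}\,\frac{\log(N/\delta)}{\epsilon}.$$

The lower bound starts from a simple pair of teachers. Both write a constant prefix, long enough to contain a slip with probability about $1/2$. They then write opposite answers, and each reverses its answer if the prefix contains a slip. The answer alone carries almost no information, but its correlation with the noisy prefix leaves a signal of order $\sqrt\beta$.

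To cancel this signal, we put a short window in front of the prefix. After a slip in that window, the teacher writes tokens that imitate further slips. Their number and the subsequent answer are chosen to cancel about $\beta^{-1/3}$ moments of the signal.

### 5.3 Classes with few models

The teachers just described vary their imitations from prompt to prompt, so the hard class has few clean behaviors but many models. A fixed rule must instead obtain its randomness from the positions of real slips. This is enough for a superpolynomial lower bound, but not for the rate of Theorem 5.2. Let $\omega(x)=\log\log x/\log\log\log x$.

**Theorem 5.3 (Few models).** *Suppose Assumptions 3.1 and 3.2 hold.*

*(i) For every $\eta\in(0,1/2]$ there is $\beta_0(\eta,M)>0$ such that (1) implies*
$$n^\star_{\rm mod}\ge(1/\beta)^{\lambda\,\omega(1/\beta)/30}\,\frac{\log(N/\delta)}{\epsilon}.$$

*(ii) For every fixed $\lambda>0$ there is $c_3(\lambda,M)$ such that $\Gamma_{\rm mod}\ge T^{-c_3\log T/\log\log T}$ for all large $T$.*

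*In particular, for fixed $\lambda\ge\log2+\eta$, large $T$, and $N,\epsilon,\delta$ as in (1),*
$$T^{\Omega(\log\log T/\log\log\log T)}\le\frac{\epsilon\, n^\star_{\rm mod}}{\log(N/\delta)}\le T^{O(\log T/\log\log T)}.$$

**Remark 5.4 (Distinct rows no longer suffice).** Without slips, learning needs only $\rho_M<1$. With slips, this condition is insufficient. Take $\Sigma=\{a,b,b'\}$ and a channel with distinct rows such that row $a$ is the average of the other two. Let $C(a,\cdot)$ be uniform on $\{b,b'\}$, and let $\beta=1-2^{-1/m}$ with $2\le m<T$. A slip from $a$ is then invisible, and a prefix of $m$ proposed $a$'s contains a slip with probability exactly $1/2$. The simple pair of teachers from Section 5.2 has different clean rollouts and identical observation laws.

## 6 Conclusion

For regular channels, the horizon-free guarantee for offline corruption extends to fewer than $\log2$ expected slips per trace and fails above that level. Beyond the threshold, and for small $\beta$, the minimax cost is $\exp(\Theta(\beta^{2/3}T))$. Even with two candidate models and a bounded number of expected slips, it is superpolynomial. Robustness to each corruption separately does not imply robustness to both.

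## A Discussion and Future Directions

The lower bounds are worst-case and asymptotic. They use teachers whose behavior after a slip is adversarial, and the exponent in Theorem 5.3(i) grows very slowly. It would be useful to find natural conditions on this behavior that restore a horizon-free rate. The exact order of $\Gamma_{\rm mod}$ above the threshold and the rate at $\lambda=\log2$ also remain open.

## B Proofs for Sections 3 and 4

### B.1 Auxiliary facts

We use the standard inequalities
$$\mathrm{BC}\le\sqrt{1-\mathrm{TV}^2},\qquad \mathrm{TV}^2/2\le1-\mathrm{BC}\le\mathrm{TV}.$$
The coefficient $\mathrm{BC}$ is multiplicative over products, and every binary test has average error at least $\mathrm{BC}^2/4$.

**Lemma B.1 (Reduction to signs).** *Fix $u\in\Sigma^T$ and let $A=\{t:Y_t\ne u_t\}$. There is a randomized function $V\in\{\pm1\}^T$ of $Z$, depending only on $u$ and $M$, with the following property. Given $Y$, its coordinates are independent, with mean $\kappa$ on $A$ and mean $-\kappa$ off $A$.*

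*Proof.* Let $s_t\in\{\pm1\}^\Sigma$ equal $-1$ only at $u_t$. The vector $h_t=\kappa M^{-1}s_t$ has entries in $[-1,1]$. Draw $V_t$ with mean $h_t(Z_t)$. Its mean given $Y$ is $(Mh_t)(Y_t)=\kappa s_t(Y_t)$. ∎

In particular, $B_t=(1+V_t/\kappa)/2$ has conditional mean $\mathbf 1\{t\in A\}$, and $|B_t|\le1/\kappa$.

For the lower bounds, fix distinct tokens $a,b$ and put
$$\nu=M(a,\cdot),\qquad\theta=\max_c\sum_z M(c,z)^2/\nu(z)\in[1,\infty).$$
For a signed measure $\psi$ on $\Sigma^m$, let $\|\psi\|_M=\|\psi M^{\otimes m}\|_1$. This is at most $\|\psi\|_1$ and is multiplicative over tensor products. By Cauchy–Schwarz, it is also at most the $L^2(\nu^{\otimes m})$ norm of the density of $\psi M^{\otimes m}$.

Let $|y|$ be the number of tokens of $y$ other than $a$. Let $U_j$ be the law of a string with $j$ uniformly chosen positions filled independently from $C(a,\cdot)$, and $a$ elsewhere. Its length will be clear from context. For a signed measure $\sigma$ on the nonnegative integers, put $U_\sigma=\sum_j\sigma(j)U_j$. A rule that proposes $a$ for $m$ steps has latent law $U_{\mathrm{Bin}(m,\beta)}$. We say $\sigma$ has *order $k$* if it integrates every polynomial of degree less than $k$ to zero.

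**Lemma B.2 (Moment matching).** *Consider strings of length $m\le1/\beta$. Let $1\le k\le w$, and suppose $x:=e\theta w^2/(km)\le1/4$. If $\sigma=\sigma'+c\,\mathrm{Bin}(m,\beta)$ has order $k$, where $\sigma'$ is supported on $\{0,\dots,w\}$, then*
$$\|U_\sigma\|_M\le2(\|\sigma'\|_1+|c|)\,x^{k/2}.$$

*Proof.* The function $\phi=(CM)(a,\cdot)/\nu-1$ has mean zero under $\nu$. By convexity, its second moment is at most $\theta$. Put $e_s(z)=\sum_{|S|=s}\prod_{t\in S}\phi(z_t)$. Its summands are orthogonal under $\nu^{\otimes m}$, so for $s\ge k$,
$$\mathbb E\,e_s^2\le\tbinom ms\theta^s\le(e\theta m/k)^s.$$

The density of $U_jM^{\otimes m}$ is the average of $\prod_{t\in J}(1+\phi(z_t))$ over sets $J$ of size $j$. It therefore equals $\sum_s\binom js\binom ms^{-1}e_s$. The coefficient of $e_s$ is a polynomial of degree $s$ in $j$, so it integrates to zero against $\sigma$ when $s<k$.

This coefficient is at most $(w/m)^s$ for $j\le w$, and its binomial average is $\beta^s\le(w/m)^s$. Hence $\|U_\sigma\|_M\le(\|\sigma'\|_1+|c|)\sum_{s\ge k}x^{s/2}$. ∎

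A *mask* of length $m$ consists of a rule on $m$ steps with clean rollout $a^m$, and a sign function $\mathsf s:\Sigma^m\to\{-1,0,1\}$ with $\mathsf s(a^m)=1$. If $\mu$ is the latent law of the rule, the *leakage* of the mask is $\|\mathsf s\mu\|_M$. A *random mask* is a distribution over masks of one length, and its leakage is $\|\mathbb E[\mathsf s\mu]\|_M$.

**Lemma B.3 (Masks give hard pairs).** *Suppose a random mask has length $m$ and leakage $\ell$, and let $r\ge1$ be an integer with $rm<T$. Put $u=a^T$ and $v=a^{rm}b^{T-rm}$. Then some $P_0\in\mathcal P_u^{\rm roll}$ and $P_1\in\mathcal P_v^{\rm roll}$ have $\mathrm{TV}(P_0,P_1)\le\ell^r$. If the mask is not random, they lie in $\mathcal P_u^{\rm mod}$ and $\mathcal P_v^{\rm mod}$.*

*Proof.* Both rules run independent copies of the mask on $r$ consecutive blocks and multiply the signs. On the remaining steps:

- if the product is $1$, the first rule proposes $a$ and the second proposes $b$;
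- if it is $-1$, the first proposes $b$ and the second proposes $a$;
- if it is $0$, both propose $a$.

Let $Q_c$ be the law of the observed suffix when $c$ is proposed throughout. Then
$$P_0-P_1=\big(\mathbb E[\mathsf s\mu]M^{\otimes m}\big)^{\otimes r}\otimes(Q_a-Q_b),$$
which has $\ell_1$ norm at most $2\ell^r$. ∎

### B.2 Proof of Proposition 3.3

**Upper bound.** Write $\Gamma=\Gamma_\bullet$ and assume $\Gamma>0$. For $\bullet={\rm roll}$, the candidates are the elements $g\in\Pi_{1:T}$, and $g$ allows the laws $\mathcal P^{\rm roll}_{g(x)}$ at $x$. For $\bullet={\rm mod}$, the candidates are the models, and each allows its own law. The teacher's candidate $g^\star$ allows the true law at every prompt.

With a small fixed probability, replace each observed trace by a uniform string. All laws become positive, and the allowed sets remain compact and convex. By uniform continuity, the separation remains at least $\Gamma/2$ if this probability is small enough.

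Consider candidates $g,g'$ whose clean rollouts differ at $x$. Choose allowed laws $P^*,Q^*$ that maximize $\mathrm{BC}$, and set $f_{g,g',x}=\sqrt{Q^*/P^*}=1/f_{g',g,x}$. First-order optimality gives
$$\mathbb E_Pf_{g,g',x}\le\mathrm{BC}(P^*,Q^*)$$
for every $P$ allowed by $g$, and symmetrically for $g'$. Where the rollouts agree, set $f_{g,g',x}=1$.

Say that $g$ *beats* $g'$ if $\prod_if_{g,g',x_i}(Z_i)<1$. Two candidates cannot beat each other. Let $\hat d$ be the empirical mean of $d_{\rm tok}$ between clean rollouts. Output the clean behavior of a candidate $\hat g$ that minimizes
$$\max\{\hat d(g,g'):g\text{ does not beat }g'\}.$$

Given the prompts, Markov's inequality shows that $g^\star$ fails to beat $g$ with probability at most $\exp(-n\Gamma\hat d(g^\star,g)/2)$. So the objective at $g^\star$ is at most $\epsilon/2$, except with probability $Ne^{-n\Gamma\epsilon/4}$. The same then holds at $\hat g$, and hence $\hat d(\hat g,g^\star)\le\epsilon/2$.

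By the multiplicative Chernoff bound, the probability that some candidate of risk above $\epsilon$ has $\hat d(g,g^\star)\le\epsilon/2$ is at most $Ne^{-n\epsilon/8}$. The total failure probability is at most $2Ne^{-n\Gamma\epsilon/8}$.

**Lower bound.** We adapt the Assouad construction of Anonymous (2027). Suppose $n$ samples suffice for every admissible class. Let $1\le D\le\log_2N$ be an integer and put $s=16\epsilon/d\le1/2$. Take $D$ groups of $H$ prompts, each prompt having mass $s/(DH)$. Put the remaining mass on one prompt where all models use the same rule.

For $\vartheta\in\{0,1\}^D$, the clean rollout on group $j$ is $u$ if $\vartheta_j=0$ and $v$ otherwise. In the *ideal experiment*, observations in group $j$ are independent draws from $P_{\vartheta_j}$.

For $\bullet={\rm mod}$, a class of $2^D$ models realizes the ideal experiment with $H=1$. For $\bullet={\rm roll}$, include all models with these $2^D$ clean behaviors, which is a finite class. Draw the teacher's rule independently at each prompt of group $j$, from the mixture that defines $P_{\vartheta_j}$. This agrees with the ideal experiment unless a group prompt repeats, which has probability at most $n^2/H$. Take $H\ge n^2/\delta$. In both cases, some learner fails with probability at most $2\delta$ in the ideal experiment.

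Estimate $\vartheta_j$ by whichever of $u,v$ is closer to the learner's output, on average over group $j$. By the triangle inequality, each wrong coordinate contributes risk at least $sd/(2D)=8\epsilon/D$. A successful learner thus has at most $D/8$ wrong coordinates.

Neighboring parameters have one-sample overlap $1-sh/D$. For uniform $\vartheta$, each coordinate is therefore wrong with probability at least
$$\tfrac14(1-sh/D)^{2n}\ge\tfrac14e^{-4nsh/D}.$$
With $D=\lfloor\log_2N\rfloor$, this is at most $1/8+2\delta\le3/16$, so $n\ge D\log(4/3)/(4sh)$. With $D=1$, it is at most $2\delta$, so $n\ge\log(1/(8\delta))/(4sh)$. The two bounds give (ii). ∎

### B.3 Proof of Theorem 4.1

**Lower bound on the separation.** Let $P\in\mathcal P^{\rm roll}_u$ and $Q\in\mathcal P^{\rm roll}_v$ with $d=d_{\rm tok}(u,v)>0$. Take $V$ from Lemma B.1. Put $r=\lceil\sqrt T\rceil$ and $p_0=(1-\beta)^T$, which tends to $e^{-\lambda}>1/2$.

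At a position where $u_t\ne v_t$, we have $\mathbb E_PV_t\le-\kappa(2p_0-1)$ and $\mathbb E_QV_t\ge\kappa(2p_0-1)$. Hence $1-\mathrm{BC}(P,Q)\ge\kappa^2(2p_0-1)^2/2$. So $(1-\mathrm{BC})/d$ tends to infinity uniformly over pairs with $dT<r$.

Suppose $dT\ge r$, and put $\tau=1-d$. The first $r$ disagreements lie in the first $\tau T+r$ positions. By Hoeffding's inequality, the sum of $V_t$ over these disagreements is negative under $P$, and positive under $Q$, each with probability at least
$$q=(1-\beta)^{\tau T+r}\big(1-e^{-\kappa^2r/2}\big)=e^{-\lambda\tau}+o(1).$$
The error term is uniform in $\tau$. Thus $\mathrm{TV}\ge2q-1>0$ and $\mathrm{BC}\le2\sqrt{q(1-q)}$. Since $\gamma_{1-e^{-\lambda\tau}}\ge\gamma_{1-e^{-\lambda}}>0$, we obtain
$$1-\mathrm{BC}\ge(1-o(1))\,\gamma_{1-e^{-\lambda\tau}}.$$
Therefore $\liminf\Gamma_{\rm roll}\ge G(\lambda)$.

**Upper bound on the separation.** Fix $\tau\in(0,1)$, and put $m=\lfloor\tau T\rfloor$ and $p=(1-\beta)^m$. Use the mask that always proposes $a$ and has sign $-1$ on every string other than $a^m$. Let $O$ and $O'$ be the laws of the observed prefix given no slip and given at least one slip. With one block, the pair in Lemma B.3 is
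$$P_0=p\,O\otimes Q_a+(1-p)\,O'\otimes Q_b,\qquad P_1=(1-p)\,O'\otimes Q_a+p\,O\otimes Q_b.$$
By Cauchy–Schwarz, $\mathrm{BC}(P_0,P_1)\ge2\sqrt{p(1-p)}\,\mathrm{BC}(O,O')$.

Lemma B.2, applied to $\delta_0-\mathrm{Bin}(m,\beta)$ with $k=w=1$, gives $(1-p)\|O-O'\|_1\le4\sqrt{e\theta/m}\to0$. The pair thus has
$$d\ge1-\tau,\qquad h\le\gamma_{1-e^{-\lambda\tau}}+o(1).\tag{2}$$
Taking the infimum over $\tau$ gives $\limsup\Gamma_{\rm mod}\le G(\lambda)$.

**Order of the limit.** For $\alpha\le1/2$ we have $(1-2\alpha)^2/2\le\gamma_\alpha\le(1-2\alpha)^2$. Hence $\gamma_{1-e^{-x}}=\Theta((\log2-x)^2)$ on $[0,\log2]$, and
$$G(\lambda)=\Theta\Big(\inf_{0<s\le1}(\Delta+\lambda s)^2/s\Big).$$
The infimum is at least $\Delta\log2$, because $\Delta+\lambda s\ge\max\{\Delta,s\log2\}$. It is at most $4\Delta$, by taking $s=\Delta$. The sample complexity bounds follow from Proposition 3.3, using (2) with $\tau=1-\Delta$ for the lower bound. ∎

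## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

In this subsection, $\pi$ is the usual constant. Let $P\in\mathcal P_u^{\rm roll}$ and $Q\in\mathcal P_v^{\rm roll}$ with $u\ne v$, and represent each as a mixture of rules. With $A$ as in Lemma B.1, define the polynomial
$$F(z)=\mathbb E_Pz^{|A|}-\mathbb E_Qz^{|A|}.$$
A rule with clean rollout $v$ needs at least one slip to produce $u$. Since $\beta\le1/3$ and $\lambda\ge\log2$,
$$F(0)\ge(1-\beta)^T-\beta(1-\beta)^{T-1}\ge\tfrac12(1-\beta)^T\ge2e^{-4\lambda}.$$

The function $\log|F/2|$ is subharmonic, and it is nonpositive on the unit circle. Put $x_0=\beta^{1/3}$. The arc $\{e^{ix}:|x|\le x_0\}$ has normalized length $x_0/\pi$. By the mean value inequality, it contains a point $z=e^{ix}$ with
$$|F(z)|\ge2e^{-4\pi\lambda/x_0}.$$

The statistic $f=\prod_t(1+(z-1)B_t)$ has conditional mean $z^{|A|}$. Each factor has squared modulus
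$$\cos^2(x/2)+\kappa^{-2}\sin^2(x/2)\le1+x_0^2/(4\kappa^2).$$
Since $|F(z)|\le2\|f\|_\infty\mathrm{TV}(P,Q)$,
$$\mathrm{TV}(P,Q)\ge\exp\Big(-\frac{4\pi\lambda}{x_0}-\frac{Tx_0^2}{8\kappa^2}\Big)=\exp\Big(-\Big(4\pi+\frac1{8\kappa^2}\Big)\beta^{2/3}T\Big).$$
The claims follow from $1-\mathrm{BC}\ge\mathrm{TV}^2/2$, $d_{\rm tok}\le1$ and Proposition 3.3(i). ∎

### C.2 The two-window construction

In Sections C.2–C.4 we assume (1), with $\beta_0$ sufficiently small in terms of $\eta$ and $\theta$.

Let $m_1=\lfloor\eta/(2\beta)\rfloor$. Let $m_2$ be the largest integer with $p:=(1-\beta)^{m_2}\ge1/2$, and put $m=m_1+m_2$. Then
$$m_1\ge\frac\eta{4\beta},\qquad m_2\ge\frac1{4\beta},\qquad\beta m\le\log2+\frac\eta2\le1,\qquad0\le2p-1\le2\beta.$$

**From leakage to sample complexity.** Suppose a random mask of length $m$ has leakage at most $\ell\le1$. Apply Lemma B.3 with $r=\max\{1,\lfloor\lambda/2\rfloor\}\ge\lambda/4$. The resulting pair has $d=1-rm/T$. If $\lambda\ge2$, then $d\ge1/2$. If $\lambda<2$, then $d\ge(\eta/2)/\lambda\ge\eta/4$. Proposition 3.3(ii) gives, for a universal $c>0$,
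$$n^\star_{\rm roll}\ge c\,\eta\,\ell^{-\lambda/4}\,\frac{\log(N/\delta)}\epsilon.\tag{3}$$
If the mask is not random, the same bound holds for $n^\star_{\rm mod}$.

**The main term.** Call the first $m_1$ positions the *seed window* and the next $m_2$ the *main window*. Let $q_j=\Pr(\mathrm{Bin}(m_1,\beta)=j)$.

Our two masks behave in the same way when the seed window has no slip. They propose $a$ throughout. The sign is $+1$ if the main window has no slip, and $-1$ otherwise. These trajectories contribute
$$q_0\,U_0\otimes U_\sigma,\qquad\sigma=2p\,\delta_0-\mathrm{Bin}(m_2,\beta),$$
to $\mathsf s\mu$. The other trajectories must cancel this term despite their small total probability. The next lemma makes that possible.

**Lemma C.1 (Matching moments with little mass).** *Let $k\ge1$ and $64\le L\le1/\beta$ be integers. There is a signed measure $\xi$ on $\{0,\dots,Lk^2\}$ such that $\|\xi\|_1\le64/L$ and $\sigma-\xi$ has order $k$.*

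*Proof.* Put $w=Lk^2$. By Hahn–Banach, it suffices to show that $|\int P\,d\sigma|\le64/L$ for every polynomial $P$ of degree less than $k$ with $|P|\le1$ on $\{0,\dots,w\}$.

Let $B=\max_{[0,w]}|P|$. Markov's polynomial inequality gives $|P'|\le2k^2B/w=2B/L$ on $[0,w]$. Every point of this interval is within $1/2$ of an integer, so $B\le1+B/L$ and $B\le2$. Thus $|P(j)-P(0)|\le4j/L$ for $j\le w$.

For $j>w$, the extremal growth property of Chebyshev polynomials gives $|P(j)|\le2(4j/w)^k\le2e^j$. In both cases, $|P(j)-P(0)|\le4je^j/L$.

For $J\sim\mathrm{Bin}(m_2,\beta)$,
$$\mathbb E[Je^J]=m_2\beta e\,(1+(e-1)\beta)^{m_2-1}\le e^e.$$
Therefore $|\int P\,d\sigma|\le2\beta+4e^e/L\le64/L$. ∎

**The correction.** Let $\zeta$ be a signed measure on $\{1,\dots,w_1\}$, with $w_1\ge k$, such that $\delta_0-\zeta$ has order $k$. We will make the trajectories with a slip in the seed window contribute $-q_0U_\zeta\otimes U_\xi$ in expectation. Then
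$$\mathbb E[\mathsf s\mu]=q_0\big(U_0\otimes U_{\sigma-\xi}+U_{\delta_0-\zeta}\otimes U_\xi\big).$$
Since $\|\xi\|_1\le1$, Lemma B.2 gives
$$\|\mathbb E[\mathsf s\mu]\|_M\le8\Big(\frac{e\theta L^2k^3}{m_2}\Big)^{k/2}+2(1+\|\zeta\|_1)\Big(\frac{e\theta w_1^2}{km_1}\Big)^{k/2},\tag{4}$$
provided both fractions are at most $1/4$.

### C.3 Proof of Theorem 5.2

The upper bound follows from Theorem 5.1. For the lower bound, we build a random mask.

**The seed measure.** For $k\ge2$, let $X=\{1,4,\dots,k^2\}\cup\{2,3\}$, and define
$$\zeta(j)=\prod_{j'\in X\setminus\{j\}}\frac{j'}{j'-j},\qquad j\in X.$$
By Lagrange interpolation, $\delta_0-\zeta$ has order $k$. For $1\le i\le k$,
$$\prod_{1\le l\le k,\ l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2\,k!^2}{(k-i)!\,(k+i)!}\le2.$$
Hence $|\zeta(i^2)|\le12/|(i^2-2)(i^2-3)|$, and $\sum_ii^2|\zeta(i^2)|$ is bounded independently of $k$. The identities $\sum_j\zeta(j)=1$ and $\sum_jj\zeta(j)=0$ then bound $\zeta(2)$ and $\zeta(3)$. So there is a universal $K\ge1$ with
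$$\|\zeta\|_1\le\sum_jj|\zeta(j)|\le K.$$

Take $L=\lceil512K/\eta\rceil$, $w_1=k^2$ and $k=\lfloor c'\beta^{-1/3}\rfloor$. Choose $c'=c'(\eta,\theta)>0$ so that both fractions in (4) are at most $1/4$. Let $\xi$ be given by Lemma C.1, and put $\Psi=U_\zeta\otimes U_\xi$.

**The mask.** For each $t\le m_1$ and each token $c$ with $C(a,c)>0$, draw in advance at most one *target*. A string $y\in\Sigma^m$ that begins with $a^{t-1}c$ is chosen with probability
$$\frac{q_0|\Psi(y)|}{(1-\beta)^{m-1}\beta\,C(a,c)}.\tag{5}$$
Under $U_j$, position $t$ holds $c$ with probability $jC(a,c)/m_1$. Also $(1-\beta)^{m-1}\ge q_0p$. For each $(t,c)$, the numbers (5) therefore sum to at most
$$\frac{K\|\xi\|_1}{p\beta m_1}\le\frac{512K}{\eta L}\le1,$$
so the draw is well defined.

Suppose the first slip occurs at $t\le m_1$ and produces $c$, and a target $y$ was drawn for $(t,c)$. The rule then proposes the remaining tokens of $y$. In every other situation it proposes $a$. A trajectory equal to its target $y$ has sign $-\operatorname{sgn}\Psi(y)$. Every other trajectory with a slip in the seed window has sign $0$.

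**Leakage.** Given that $y$ is a target, the latent trajectory equals $y$ with probability $(1-\beta)^{m-1}\beta C(a,c)$. Since $\zeta(0)=0$, every string in the support of $\Psi$ is covered by exactly one pair $(t,c)$. The expected contribution of these trajectories is therefore $-q_0\Psi$.

By (4), the leakage is at most $(10+2K)2^{-k}\le\exp(-c''\beta^{-1/3})$, for some $c''(\eta,\theta)>0$. Substitute this into (3) and use $\lambda\beta^{-1/3}=\beta^{2/3}T$. This quantity is at least $\beta_0^{-1/3}\log2$, so the factor $c\eta$ can be absorbed into the exponent. ∎

### C.4 Proof of Theorem 5.3(i)

We now need a single mask. The correction will use only trajectories with at least $k$ real slips in the seed window. Each has probability at most $\beta^k$, so independent choices for them concentrate.

All asymptotics are as $\beta\to0$. Put
$$k=\lfloor\omega(1/\beta)/3\rfloor,\qquad L=k^{3k}.$$
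With $x=\log\log(1/\beta)$, we have $\log(Lk)\le x-x\log\log x/\log x+\log x$. Hence $k\to\infty$ and $Lk=o(\log(1/\beta))$. Let $\xi$ be given by Lemma C.1.

**The seed measure.** Define
$$\zeta=\sum_{s<k}\binom{-k}s\sum_{i\le s}(-1)^{s-i}\binom si\delta_{k+i}.$$
It is supported on $\{k,\dots,2k-1\}$, and we take $w_1=2k$. By Newton's forward difference formula, $\delta_0-\zeta$ has order $k$. Since $|\binom{-k}s|=\binom{k+s-1}s\le4^k$, we have $\|\zeta\|_1\le8^k$.

**The mask.** For $k\le j<2k$,
$$q_j/q_0\ge\tbinom{m_1}j\beta^j\ge(m_1\beta/j)^j\ge(\eta/(8k))^{2k}.$$
Consequently, for large $k$,
$$\frac{q_0\|\zeta\|_1\|\xi\|_1}{p\,q_j}\le128\cdot8^k(8k/\eta)^{2k}k^{-3k}\le1.\tag{6}$$

For each $y\in\Sigma^{m_1}$ with $j=|y|\in[k,2k)$, independently draw a sign $\mathsf s_y$ and a string $f_y\in\Sigma^{m_2}$, as follows. Select an integer $w$ with probability $q_0|\zeta(j)\xi(w)|/(pq_j)$. Then set $\mathsf s_y=-\operatorname{sgn}(\zeta(j)\xi(w))$ and draw $f_y\sim U_w$. By (6), these probabilities sum to at most one. If no integer is selected, set $\mathsf s_y=0$ and $f_y=a^{m_2}$. For all other $y$, set $f_y=a^{m_2}$.

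The rule proposes $a$ throughout the seed window. If that window reads $y$, it proposes the tokens of $f_y$ in the main window. The trajectory $(y,f_y)$ has sign $\mathsf s_y$ when $k\le|y|<2k$. Every other trajectory with a slip in the seed window has sign $0$.

**Leakage.** Let $\mu_1=\sum_jq_jU_j$ be the latent law of the seed window. Given $y$, the main window equals $f_y$ with probability $p$. The correction is therefore
$$\Xi=p\sum_{k\le|y|<2k}\mu_1(y)\,\mathsf s_y\,\delta_{(y,f_y)},\qquad\mathbb E\,\Xi=-q_0\,U_\zeta\otimes U_\xi.$$
Both fractions in (4) are $\beta^{1-o(1)}$, so $\|\mathbb E[\mathsf s\mu]\|_M\le\beta^{(1/2-o(1))k}$.

For any $y'\in\Sigma^m$, the density of $\delta_{y'}M^{\otimes m}$ has squared $L^2(\nu^{\otimes m})$ norm at most $\theta^{|y'|}$. The summands of $\Xi$ are independent, and each has $\mu_1(y)\le\beta^k$. Adding their variances in this Hilbert space gives
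$$\mathbb E\|\Xi-\mathbb E\,\Xi\|_M^2\le\theta^{2k+Lk^2}\sum_{k\le|y|<2k}\mu_1(y)^2\le\big(\beta\,\theta^{2+Lk}\big)^k=\beta^{(1-o(1))k}.$$

Some realization thus has leakage at most $\beta^{(1/2-o(1))k}\le\beta^{\omega(1/\beta)/7}$. Apply (3) to this mask. Replacing $28$ by $30$ in the resulting exponent absorbs the factor $c\eta$. ∎

### C.5 Proof of Theorem 5.3(ii)

Fix rules $\varphi,\varphi'$ with clean rollouts $u\ne v$. Take $A$, $V$ and $B_t$ from Lemma B.1. For any set $A\subseteq\{1,\dots,T\}$, let $\mathbb P_A$ be the corresponding product law of $V$. Throughout, $T$ is large in terms of $\lambda$ and $M$ only.

We construct a function $g(A)$ whose mean separates the two rules, and then a bounded unbiased estimator of it.

**Removing far sets.** Let $\mathcal A_j$ contain the sets $A$ that either rule can produce with exactly $j$ slips. A trajectory is determined by the positions and values of its slips, so $|\mathcal A_j|\le2(T|\Sigma|)^j$.

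Put $\Lambda=2\kappa^{-2}\log(8T|\Sigma|)$. Call a set *far* if, for some $j$, it belongs to $\mathcal A_j$ and has more than $(j+1)\Lambda$ elements. Let $E$ be the event that $\sum_{t\in A'}V_t<0$ for every far set $A'$, and let $\chi(A)=\mathbb P_A(E)$. Hoeffding's inequality gives
$$\chi(\emptyset)\ge1-\sum_{j\ge0}2(T|\Sigma|)^j(8T|\Sigma|)^{-j-1}\ge\tfrac12,$$
and $\chi(A)\le e^{-\kappa^2|A|/2}$ for every far $A$.

**A polynomial for the remaining sets.** Put
$$c=e^{-\lambda}/20,\qquad k=\lceil2\Lambda/(c\log\Lambda)\rceil,\qquad W=2ck^2.$$
With $\mathsf T_k$ the Chebyshev polynomial of degree $k$, define
$$P(w)=\frac{\mathsf T_k(1+2(1-w)/W)}{\mathsf T_k(1+2/W)}.$$
The denominator is at least $2k^2/W=1/c$. Hence $P(0)=1$, and $|P(w)|\le c$ for $1\le w\le W$. For $w>W$, the inequality $\log x\le x/e$ gives
$$|P(w)|\le c(4w/W)^k\le c\,e^{w/(ck)}\le c\,\Lambda^{w/(2\Lambda)}.$$

Let $g(A)=P(|A|)\chi(A)$. Then $|g(A)|\le c$ if $1\le|A|\le W$. The same bound holds for far $A$, since $\log\Lambda/\Lambda\le\kappa^2$.

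Any other nonempty set produced with $j$ slips satisfies $W<|A|\le(j+1)\Lambda$. This forces $j+1>W/\Lambda\ge\Lambda^{2/3}$, and so
$$|g(A)|\le\Lambda^{(j+1)/2}\le(j+1)^{3(j+1)/4}.$$
Exactly $j$ slips occur with probability at most $\lambda^j/j!$. The series $\sum_j\lambda^j(j+1)^{3(j+1)/4}/j!$ converges, so its tail over $j+1>\Lambda^{2/3}$ is at most $c$. Under either rule, therefore,
$$\mathbb E\big[|g(A)|\,\mathbf 1\{A\ne\emptyset\}\big]\le2c.$$

The event $A=\emptyset$ has probability $(1-\beta)^T$ under $\varphi$ and at most $\beta$ under $\varphi'$. It follows that
$$\mathbb E_\varphi\, g(A)-\mathbb E_{\varphi'}\,g(A)\ge\tfrac12(1-\beta)^T-\beta-4c\ge e^{-\lambda}/4.\tag{7}$$

**An unbiased estimator.** Write $P(w)=\sum_{s\le k}a_s\binom ws$. The coefficient $a_s$ is the $s$-th forward difference of $P$ at zero. Since $|P|\le1$ on $\{0,\dots,k\}$, we have $|a_s|\le2^s$. Moreover,
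$$g(A)=\sum_{|S|\le k}a_{|S|}\,\mathbf 1\{S\subseteq A\}\,\chi(A\cup S).$$

Let $\chi_S(V)$ be the probability that $E$ holds after the coordinates of $V$ in $S$ are resampled independently with mean $\kappa$. It depends only on the coordinates outside $S$, and its mean under $\mathbb P_A$ is $\chi(A\cup S)$. By independence,
$$f(V)=\sum_{|S|\le k}a_{|S|}\,\chi_S(V)\prod_{t\in S}B_t$$
has mean $g(A)$ under $\mathbb P_A$. It also satisfies
$$\|f\|_\infty\le\sum_{s\le k}\tbinom Ts(2/\kappa)^s\le e(2T/\kappa)^k.$$

Since $V$ is the same randomized function of $Z$ under both rules, (7) yields
$$\mathrm{TV}(P_\varphi,P_{\varphi'})\ge\frac{e^{-\lambda}}{8e\,(2T/\kappa)^k}.$$
Finally, $k=O(\log T/\log\log T)$ and $1-\mathrm{BC}\ge\mathrm{TV}^2/2$, which proves (ii). The last statement of Theorem 5.3 follows from (i), (ii) and Proposition 3.3(i). ∎
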